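\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{An Exact Formula for Adaptive Execution with a Geometric Ornstein--Uhlenbeck Price Process and General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a risk-neutral seller who faces a deadline, linear market impact, and a geometric Ornstein--Uhlenbeck price. Kato solved this problem for static strategies, Brownian noise, and small or large holdings. We give an exact formula for adaptive strategies and all holdings. The noise may be any quasi-left-continuous process for which the unaffected price has an integrable supremum; it need not be Markovian or a semimartingale. The value and the optimal strategy are expressed through optimal stopping problems with a random strike. The strike is the unique solution of a stochastic version of Kato's scalar equation. For large holdings we eliminate the strike and obtain two-sided bounds of the same form for all such noises. With Brownian noise, the lower bound is exact up to $O(e^{-2\alpha\varphi})$, where $\alpha$ is the impact coefficient and $\varphi$ the amount held. For Brownian noise we also determine when adaptive strategies beat static ones. In Kato's range of large holdings we compute the gain in closed form up to fourth-order terms in the volatility.
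\end{abstract}

\section{Introduction}

The theory of optimal execution, which goes back to Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}, asks how a large position should be sold when sales depress the price. When this market impact (MI) decays, the best schedule typically consists of an initial block, a period of gradual selling, and a terminal block. This pattern was found in limit order book models by Obizhaeva and Wang~\cite{OW}, Alfonsi et al.~\cite{AFS}, and Predoiu et al.~\cite{PSS}.

Kato~\cite{Kato} found the same pattern for a geometric Ornstein--Uhlenbeck (OU) price. His main result, \cite[Theorem 4]{Kato}, expresses the value and the optimal schedule through the root of one scalar equation. It assumes that the holdings are large, that the initial price is high enough, and that the schedule is fixed in advance. The last assumption matters, because a mean-reverting price carries information about its own future. The problem with adaptive strategies is left open in \cite{Kato}.

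The closest later work is that of Becherer et al.~\cite{BBF1,BBF2}. In \cite{BBF1} the unaffected price is a martingale times an exponential trend, and optimal strategies are deterministic. The model of \cite{BBF2} contains the geometric OU price, and the adaptive problem is solved there explicitly for an infinite horizon with discounting. Ferrari and Koch~\cite{FK} solve an infinite-horizon problem for an arithmetic OU price. For a finite horizon, Chevalier et al.~\cite{CHLP} characterize the value of a related Markovian problem with additive MI as a viscosity solution. Lorenz and Schied~\cite{LS} allow a general drift when MI is additive and linear and purchases are permitted. Static and adaptive strategies are compared for additive MI in Bellani et al.~\cite{BBDN}.

In this paper we extend Kato's theorem to adaptive strategies, all holdings, all initial prices, and general noise. We require only that the noise be quasi-left-continuous and that the unaffected price have an integrable supremum. Kato's scalar multiplier becomes a supermartingale, and his equation becomes an equation for a Snell envelope. We prove that it has exactly one solution, which yields both the value and the optimal strategy (Theorem~\ref{th_main}). We then obtain an exact criterion for immediate liquidation (Theorem~\ref{th_small}) and bounds for large holdings that involve no multiplier (Theorem~\ref{th_large}). For Brownian noise with small volatility and large enough holdings, we compute the leading term of the gain over static strategies (Theorem~\ref{th_vol}).

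Several of our tools are known. Writing the proceeds as a functional of the impact is an idea of \cite{PSS}, used for multiplicative MI in \cite[Remark 3.10]{BBF1}. The decomposition of a monotone control into stopping problems is due to Karatzas and Shreve~\cite{KS}; see also Baldursson and Karatzas~\cite{BK} and Bank and El Karoui~\cite{BEK}. The Snell envelope of the gradient serves as the multiplier of a fuel constraint in Bank~\cite{Bank}. The last two methods rest on concavity in the control, which fails in our model. We replace it by concavity in the impacted price (Lemma~\ref{lem_conc}) and a weighted monotonicity of the stopping problems (Lemma~\ref{lem_mono}). A further inequality identifies the multiplier (Lemma~\ref{lem_last}). The result for large holdings comes from comparing two traders who raise the same cash flow from different initial prices.

Section~\ref{sec_model} describes the model, Section~\ref{sec_results} states the results, and Section~\ref{sec_concl} concludes. All proofs are in the Appendix.

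\section{The Model}\label{sec_model}

Let $(\Omega,\cF,(\cF_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $T>0$ and $\cF_0$ trivial. Fix $\alpha,\beta,s,\varphi>0$ and $F,w\in\mathbb R$. Let $N$ be an adapted c\`adl\`ag process with $N_0=0$. If the trader sells at rate $\zeta\ge0$, the cash $W$, the log-price $X$, and the price $S=e^X$ follow
\begin{equation}\label{dyn}
dW_t=\zeta_tS_t\,dt,\qquad dX_t=dN_t+\beta(F-X_t)\,dt-\alpha\zeta_t\,dt,
\end{equation}
with $(W_0,X_0)=(w,\log s)$. These equations are solved path by path. Let $\hat V$ be the supremum of $\E[W_T]$ over bounded progressively measurable $\zeta\geq0$ with $\int_0^T\zeta_t\,dt\le\varphi$. Let $V$ be the supremum over deterministic rates.

We call $N=\sigma B$, with $B$ an $(\cF_t)$-Brownian motion and $\sigma\ge 0$, the \emph{Brownian case}. In that case $V$ and $\hat V$ are the static and adaptive values of \cite{Kato}. We put
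\[
\theta=\alpha\varphi,\qquad z=\log s-F,\qquad y=\sigma^2/(4\beta).
\]
Let $e^F\bar S$ be the price when $\zeta=0$, and let $M=\sup_{t\le T}\bar S_t$. We assume the following throughout.

\medskip
\noindent[A] \ $N$ is quasi-left-continuous, and $\E[M]<\infty$.
\medskip

Quasi-left-continuity means that $N_{\tau_n}\to N_\tau$ a.s.\ whenever stopping times $\tau_n$ increase to $\tau$. Condition [A] holds for continuous Gaussian processes, including fractional Brownian motion, and for L\'evy processes with $\E[e^{N_T}]<\infty$. Moreover, every positive continuous adapted process with an integrable supremum is $\bar S$ for some $s$ and $N$.

Optimal strategies contain blocks, so we enlarge the class of controls. A \emph{strategy} is a bounded, adapted, right-continuous, nondecreasing process $A$ with $A_{0-}=0$. It represents $\alpha$ times the cumulative sales. Let $\cA$ be the set of strategies, and let $\cA(\theta)=\{A\in\cA: A_T\le\theta\}$. For $A\in\cA$ we put
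\begin{equation}\label{ZY}
Z_t=\int_{[0,t]}e^{\beta r}dA_r,\qquad Y_t=e^{-\beta t}Z_t,\qquad p_t=e^{-Y_t}.
\end{equation}
Then $A_t=Y_t+\beta\int_0^tY_r\,dr$, and the impacted price is $e^F\bar S_tp_t$. With $h(p)=-p\log p$, define the measure
\begin{equation}\label{mu}
\mu(dt)=p_t\,dA^c_t+\sum_rp_{r-}(1-e^{-\Delta A_r})\delta_r(dt)=-dp_t+\beta h(p_t)\,dt,
\end{equation}
where $A^c$ is the continuous part of $A$. Blocks are thus priced as in \cite{BBF1,Kato}. The normalized proceeds and value are
\[
C_t=\int_{[0,t]}\bar S_r\,\mu(dr),\qquad J(A)=\E[C_T],\qquad v(\theta)=\sup_{A\in\cA(\theta)}J(A).
\]
Let $v^{\rm st}(\theta)$ be the supremum over deterministic $A\in\cA(\theta)$.

\begin{proposition}\label{prop_rates}
We have $\hat V=w+e^Fv(\theta)/\alpha$ and $V=w+e^Fv^{\rm st}(\theta)/\alpha$.
\end{proposition}

\begin{rem}\label{rem_static}
The static problem is a special case of the adaptive one: take the trivial filtration and replace $\bar S_t$ by the continuous function $\E[\bar S_t]$.
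\end{rem}

\section{Main Results}\label{sec_results}

\subsection{The general case}

We call an adapted c\`adl\`ag process $G$ on $[0,T]$ \emph{regular} if $|G|$ is dominated by a martingale and $\E[G_{\tau_n}]\to\E[G_\tau]$ whenever stopping times $\tau_n$ increase to $\tau$. Let $\Lambda$ be the set of nonnegative regular supermartingales.

For $\lambda\in\Lambda$ and a level $\ell\ge0$, define
\[
G^\lambda_t(\ell)=e^{-\beta t}\left(\bar S_t\exp(-\ell e^{-\beta t})-\lambda_t\right),\qquad G^\lambda_\infty(\ell)=0.
\]
Raising $Z$ from $\ell$ to $\ell+d\ell$ at time $t$ means selling $e^{-\beta t}d\ell$ units. If each unit is charged the strike $\lambda_t$, the profit is $G^\lambda_t(\ell)\,d\ell$. Let
\[
R^\lambda_t(\ell)=\esssup_{\tau}\E[G^\lambda_\tau(\ell)\mid\cF_t],\qquad
\tau^\lambda(\ell)=\inf\{t\le T: R^\lambda_t(\ell)=G^\lambda_t(\ell)\}.
\]
Here $\tau$ runs over stopping times with values in $[t,T]\cup\{\infty\}$, we take the c\`adl\`ag version of $R^\lambda(\ell)$, and $\inf\emptyset=\infty$. We will show that $\tau^\lambda(\ell)$ is nondecreasing in $\ell$. With $\sup\emptyset=0$, put
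\[
Z^\lambda_t=\sup\{\ell\in\mathbb Q_+:\tau^\lambda(\ell)\le t\}\in[0,\infty],\qquad Y^\lambda_t=e^{-\beta t}Z^\lambda_t .
\]
The following is our main result.

\begin{theorem}\label{th_main}
Assume {\rm[A]}, and let $\theta>0$.
\begin{itemize}
\item[\rm(i)] The equation
\begin{equation}\label{fixed}
\lambda_t=\esssup_{t\le\tau\le T}\E\left[\bar S_\tau\exp\left(\beta\int_0^\tau Y^\lambda_r\,dr-\theta\right)\Bigm|\cF_t\right],\qquad 0\le t\le T,
\end{equation}
has exactly one solution $\lambda^*$ in $\Lambda$.
\item[\rm(ii)] The process $A^*_t=Y^{\lambda^*}_t+\beta\int_0^tY^{\lambda^*}_r\,dr$ satisfies $A^*_T=\theta$ and is the unique optimal strategy in $\cA(\theta)$.
\item[\rm(iii)] The value is
\begin{equation}\label{value}
v(\theta)=\theta\lambda^*_0+\int_0^\infty R^{\lambda^*}_0(\ell)\,d\ell
=\min_{\lambda\in\Lambda}\left\{\theta\lambda_0+\int_0^\infty R^{\lambda}_0(\ell)\,d\ell\right\}.
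\end{equation}
\end{itemize}
\end{theorem}

The process inside the expectation in (\ref{fixed}) is the normalized price that would result from selling all remaining shares at once. The minimization in (\ref{value}) is convex, and every trial $\lambda$ gives an upper bound on the value. It may be restricted to martingales, as in the duality for American options~\cite{Rogers}. Indeed, replacing $\lambda$ by its martingale part preserves $\lambda_0$ and does not increase $R^\lambda$.

\begin{rem}
Kato's formulas appear as follows. In \cite[Theorem 4]{Kato} it is assumed that $T\le1$, $z>2y$, and $\theta>\max\{z,1+\beta\}$. Following Remark~\ref{rem_static}, take $\bar S_t=\exp(ze^{-\beta t}+y(1-e^{-2\beta t}))$, and let $\lambda$ be constant. Write $\alpha\xi_t=Y_t-ze^{-\beta t}+2ye^{-2\beta t}$. The condition $\partial_tG^\lambda_t(\ell)=0$ at $\ell=Z_t$ and equation (\ref{fixed}) at $t=T$ become
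\[
e^{-\alpha\xi_t}(1-\alpha\xi_t)=\lambda\exp(-y-ye^{-2\beta t}),\qquad
\lambda=\exp\left(z-\theta+\alpha\beta\int_0^T\xi_t\,dt\right).
\]
These are his definition of $\xi^*$ and his equation $H=0$, for the multiplier $\alpha e^{-y}\lambda$.
\end{rem}

\subsection{The case of small $\varphi$}

Among static strategies in the Brownian case, immediate liquidation is optimal if $\theta\le z-2y$ \cite[Theorem 2]{Kato}. The next theorem gives the exact adaptive criterion. It shows that this threshold does not carry over when $\sigma>0$.

\begin{theorem}\label{th_small}
Assume {\rm[A]}. Immediate liquidation, $A\equiv\theta$, is optimal if and only if
\begin{equation}\label{block}
\sup_{\tau\le T}\E\left[\bar S_\tau\exp(-\theta e^{-\beta\tau})\right]=e^{z-\theta}.
\end{equation}
In the Brownian case with $\sigma>0$, we have $\hat V=V$ if and only if $(\ref{block})$ holds, and $(\ref{block})$ fails whenever $\theta\ge z-2y$.
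\end{theorem}

In particular, $\hat V>V$ throughout the range of \cite[Theorem 4]{Kato} when $\sigma>0$.

\subsection{The case of large $\varphi$}

For large holdings the value can be located without solving (\ref{fixed}). We use only the stopping problems with $\lambda=0$. For $0\le\varepsilon<1$ put $\ell_\varepsilon=-\log(1-\varepsilon)$ and
\[
I(\varepsilon)=\int_{\ell_\varepsilon}^\infty R^0_0(\ell)\,d\ell
=\int_{\ell_\varepsilon}^\infty\sup_{\tau\le T}\E\left[e^{-\beta\tau}\bar S_\tau\exp(-\ell e^{-\beta\tau})\right]d\ell .
\]

\begin{theorem}\label{th_large}
Assume {\rm[A]}. Let $\theta>\beta T$ and $\varepsilon=e^{\beta T-\theta}$. Then
\begin{equation}\label{sandwich}
I(e^{\beta T-\theta})\le v(\theta)\le I(e^{-\theta})
\end{equation}
and
\begin{equation}\label{second}
v(\theta)\le I(\varepsilon)+\beta T\varepsilon^2\,\E\left[M\exp(2Z^0_{T-})\right].
\end{equation}
In the Brownian case the last expectation is finite, and as $\theta\to\infty$,
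\begin{equation}\label{american}
v(\theta)=\int_{-\infty}^{z}u(x)\,dx-u(z)e^{\beta T-\theta}+O(e^{-2\theta}).
\end{equation}
Here $u(x)=\sup_{\tau\le T}\E[\exp(U^x_\tau-\beta\tau)]$, where $dU^x_t=-\beta U^x_t\,dt+\sigma\,dB_t$ and $U^x_0=x$.
\end{theorem}

The lower bound is earned by the following strategy. Put $\tilde p_t=\exp(-e^{-\beta t}\max\{Z^0_t,\ell_\varepsilon\})$, solve
\begin{equation}\label{ode}
\dot q_t=\beta\left(h(\tilde p_t+q_t)-h(\tilde p_t)\right),\qquad q_0=\varepsilon,
\end{equation}
and take the strategy with $p=\tilde p+q$. It copies the cash flow of a trader who has unlimited holdings but starts from the lower price $(1-\varepsilon)s$.

Neither bound in (\ref{sandwich}) can be improved in general by multiplying the argument of $I$ by a constant. For the lower bound this follows from (\ref{american}). For the upper bound, take $\bar S_t=e^{-nt}$. As $n\to\infty$, $I(e^{-\theta})$ tends to $1-e^{-\theta}$, the proceeds of immediate liquidation.

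\subsection{How much does adaptivity gain? The case of small volatility}

Consider the Brownian case with $\theta>z>0$, which includes the range of \cite[Theorems 3 and 4]{Kato}. Let $x_*\in(-1,0)$ be the unique root of
\[
(1+\beta T)x_*+\log(1+x_*)=z-\theta,
\]
and put $\gamma=(1+x_*)/(2+x_*)$ and $v_0=e^z-e^{x_*}(1+x_*+\beta Tx_*)$.

\begin{theorem}\label{th_vol}
In the Brownian case, fix $\beta$, $T$, and $\theta>z>0$. As $\sigma\to0$,
\begin{align}
v(\theta)&=v_0+\frac{\sigma^2e^{x_*}}2\left(T-\frac{2+x_*}{\beta}\log(1+\beta\gamma T)\right)+O(\sigma^4),\label{exp_ad}\\
v^{\rm st}(\theta)&=v_0+\frac{\sigma^2|x_*|e^{x_*}}4\left(T+\frac{1-e^{-2\beta T}}{2\beta}\right)+O(\sigma^4).\label{exp_st}
\end{align}
Consequently,
\[
\hat V-V=\frac{\sigma^2e^{F+x_*}}{\alpha}\int_0^T\left(\frac{(1+x_*)\beta\gamma t}{2(1+\beta\gamma t)}+\frac{|x_*|(1-e^{-2\beta t})}4\right)dt+O(\sigma^4).
\]
\end{theorem}

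The integral is strictly positive. Thus the loss from using static strategies has the same order as the whole effect of volatility on the static value.

\section{Concluding Remarks}\label{sec_concl}

Under condition [A], the adaptive problem has the same structure as Kato's static problem. One multiplier determines the strategy, and one equation determines the multiplier. In general the multiplier is a process and is not available in closed form. In the Brownian case with large holdings, a single one-dimensional stopping problem gives the value up to $O(e^{-2\alpha\varphi})$. For small volatility and $\alpha\varphi>z>0$, an elementary formula gives it up to $O(\sigma^4)$.

Our arguments use the linearity of MI in the log-price. The combination of strictly convex MI with price recovery, also raised in \cite{Kato}, is not covered.

\appendix
\section{Appendix}

\subsection{Passage from selling rates to block sales}

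We use two parametrizations of the proceeds. The first is by levels of $Z$. Let $Z$ be nondecreasing and right-continuous, with $Z_{0-}\ge0$ finite and the value $\infty$ allowed afterwards. Put $p_t=\exp(-e^{-\beta t}Z_t)$, $\mu=-dp+\beta h(p)dt$, and $\tau_\ell=\inf\{t:Z_t>\ell\}$. For Borel $f\ge0$,
\begin{equation}\label{levels}
\int f\,d\mu=\int_{Z_{0-}}^{Z_T}f(\tau_\ell)e^{-\beta\tau_\ell}\exp(-\ell e^{-\beta\tau_\ell})\,d\ell .
\end{equation}
For bounded $Z$ this is the substitution $\ell=Z_t$ in (\ref{mu}). In general, apply it to $Z\wedge n$ with $f=1_{[0,t]}$ and let $n\to\infty$. Note also that (\ref{mu}) holds for every $A$ of finite variation. It shows that $A$ is nondecreasing if and only if $\mu\ge0$.

The second parametrization is by remaining holdings. For $A\in\cA$ with $A_T=\theta$, put $\Theta=\theta-A$, $T_\eta=\inf\{t:\Theta_t\le\eta\}$, and
\[
K_t=\bar S_t\exp\left(\beta\int_0^tY_r\,dr-\theta\right)=e^{-\Theta_t}\bar S_tp_t .
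\]
When $\eta$ units remain, the execution price is $e^\eta K_{T_\eta}\le M$, also inside a block. Hence the last $\eta$ units yield
\begin{equation}\label{shares}
\Pi(\eta)=\int_0^\eta e^{\eta'}K_{T_{\eta'}}\,d\eta',
\end{equation}
so that $C_T=\Pi(\theta)$ and $C_T-C_t=\Pi(\Theta_t)$. Any $A\in\cA(\theta)$ can be completed by a terminal block so that $A_T=\theta$. This strictly increases $J$ unless the block vanishes a.s.

\begin{lemma}\label{lem_cont}
Let $A^n,A\in\cA$ with $A^n_T=A_T=\theta$. If $A^n\to A$ almost everywhere for $dt\otimes P$, then $J(A^n)\to J(A)$.
\end{lemma}

\begin{proof}
The process $\bar S$ is quasi-left-continuous, because $\log\bar S-N$ is continuous. If stopping times $\tau_n$ converge a.s.\ to $\tau$, then $\bar S_{\tau_n}\to\bar S_\tau$ a.s. Indeed, the stopping times $\inf_{k\ge n}\tau_k$ increase to $\tau$. Where they all stay below $\tau$, the path of $\bar S$ is a.s.\ continuous at $\tau$. Elsewhere $\tau_n\ge\tau$ eventually, and right-continuity applies.

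Now $\int_0^tY^n_r\,dr=\int_0^te^{-\beta(t-r)}A^n_r\,dr$ converges uniformly in $t$, a.s. Also $T^n_\eta\to T_\eta$ at each continuity point of $\eta\mapsto T_\eta$. The claim follows from (\ref{shares}), Fubini's theorem, and dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_rates}]
A rate $\zeta$ gives $A_t=\alpha\int_0^t\zeta_r\,dr$ and $W_T=w+e^FC_T/\alpha$. Conversely, let $A_T=\theta$. Let $\bar A^n$ equal $0$ before time $0$, $A$ on $[0,T-1/n)$, and $\theta$ afterwards. Then $A^n_t=n\int_{t-1/n}^t\bar A^n_r\,dr$ comes from a bounded rate, which is deterministic if $A$ is. Lemma~\ref{lem_cont} gives $J(A^n)\to J(A)$.
\end{proof}

\subsection{Proofs}

We use the following classical facts \cite{EK,KQ}. The Snell envelope $\cS(G)$ of a regular process $G$ is a regular supermartingale, and it is the smallest c\`adl\`ag supermartingale above $G$. The first time at which $\cS(G)=G$ is optimal. A stopping time $\tau$ is optimal if and only if $\cS(G)_\tau=G_\tau$ and $\cS(G)$ is a martingale up to $\tau$.

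Each $\lambda\in\Lambda$ has a Doob--Meyer decomposition $\lambda=\bar\lambda-D$, in which $D$ is continuous by regularity. Thus $e^{-\beta t}\lambda_t$ is the optional projection of the continuous process $e^{-\beta t}(\bar\lambda_T-D_t)$, and $G^\lambda(\ell)$ is regular. To allow $\tau=\infty$, extend it by $(T+1-t)G^\lambda_T(\ell)$ on $[T,T+1]$, with constant filtration. It follows that $\tau^\lambda(\ell)$ attains $R^\lambda_0(\ell)$.

\subsubsection{Proof of Theorem \ref{th_main}}

For $\lambda\in\Lambda$ and $A\in\cA$, (\ref{levels}) gives
\begin{equation}\label{lagr}
\cL_\lambda(A):=J(A)-\E\int_{[0,T]}\lambda\,dA=\int_0^\infty\E[G^\lambda_{\tau_\ell}(\ell)]\,d\ell\le\int_0^\infty R^\lambda_0(\ell)\,d\ell .
\end{equation}
If $A_T=\theta$, then $\E\int\lambda\,dA=\int_0^\theta\E[\lambda_{T_\eta}]\,d\eta\le\theta\lambda_0$. Therefore
\begin{equation}\label{weak}
v(\theta)\le\theta\lambda_0+\sup_{\cA}\cL_\lambda\le\theta\lambda_0+\int_0^\infty R^\lambda_0(\ell)\,d\ell .
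\end{equation}

For $A^0,A^1\in\cA$ and $\epsilon\in(0,1)$, the \emph{mixture} $A^\epsilon$ is the process that corresponds through (\ref{ZY}) to $p^\epsilon=(1-\epsilon)p^0+\epsilon p^1$.

\begin{lemma}\label{lem_conc}
The mixture is a strategy, and $A^\epsilon\le(1-\epsilon)A^0+\epsilon A^1$. For $\lambda\in\Lambda$,
\[
\cL_\lambda(A^\epsilon)\ge(1-\epsilon)\cL_\lambda(A^0)+\epsilon\cL_\lambda(A^1).
\]
Equality forces $A^0=A^1$ on $[0,T)$, and on $[0,T]$ if $\lambda_T>0$ a.s. Moreover, $J$ has a unique maximizer in $\cA(\theta)$, and it satisfies $A_T=\theta$.
\end{lemma}

\begin{proof}
Since $h$ is concave, (\ref{mu}) gives $\mu^\epsilon\ge(1-\epsilon)\mu^0+\epsilon\mu^1\ge0$. So $A^\epsilon$ is nondecreasing, and the asserted inequality holds for $J=\cL_0$. Convexity of $-\log$ gives $Y^\epsilon\le(1-\epsilon)Y^0+\epsilon Y^1$, and hence the bound on $A^\epsilon$. Integration by parts yields
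\[
\E\int\lambda\,dA=\E\left[\lambda_TY_T+\int_0^TY_t\,(dD_t+\beta\lambda_t\,dt)\right],
\]
which is linear and nondecreasing in $Y$. This proves the inequality for $\cL_\lambda$. The cases of equality follow from the strict concavity of $h$ and $\log$ and from right-continuity.

Take a maximizing sequence in $\cA(\theta)$. Its processes $p^n$ take values in $[e^{-\theta},1]$. By weak compactness in $L^2(dt\otimes P)$ and Mazur's lemma, convex combinations of its tails converge almost everywhere. The corresponding mixtures, completed at $T$, form a maximizing sequence $A^n$ that converges almost everywhere. Let $A$ be the right-continuous version of $\liminf A^n$ on $[0,T)$, and put $A_T=\theta$. By Lemma~\ref{lem_cont}, $A$ is optimal. Every maximizer has $A_T=\theta$, so the case of equality gives uniqueness.
\end{proof}

For $A\in\cA$ define the c\`adl\`ag processes
\[
Q_t=\E\left[\int_{(t,T]}e^{-\beta(r-t)}dC_r\Bigm|\cF_t\right],\qquad \Gamma_t=\bar S_tp_t-Q_t .
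\]
The process $\Gamma$ is the optional projection of $\bar S_tp_t-\int_{(t,T]}e^{-\beta(r-t)}dC_r$. The latter is bounded by a multiple of $M$, and its jump at $t>0$ is $p_{t-}\Delta\bar S_t$. Hence $\Gamma$ is regular.

\begin{lemma}\label{lem_foc}
Let $A\in\cA$.
\begin{itemize}
\item[\rm(i)] If $A^\epsilon\in\cA$ and the total variation of $A^\epsilon-A$ is $O(\epsilon)$ uniformly in $\omega$, then $J(A^\epsilon)-J(A)=\E\int\Gamma\,d(A^\epsilon-A)+O(\epsilon^2)$.
\item[\rm(ii)] Let $\lambda\in\Lambda$. Then $A$ maximizes $\cL_\lambda$ over $\cA$ if and only if $\Gamma\le\lambda$ and $\E\int(\lambda-\Gamma)\,dA=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $g=Y^\epsilon-Y$. The functions of bounded variation form a Banach algebra, so $p^\epsilon=p-pg+O(\epsilon^2)$ in variation norm. Since $h'(p)=Y-1$, we obtain, up to a measure of total variation $O(\epsilon^2)$,
\[
\mu^\epsilon-\mu=d(pg)+\beta pg(1-Y)\,dt=p_t\,d(A^\epsilon-A)_t-g_{t-}\,\mu(dt).
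\]
Integrate $\bar S$ against this measure and insert $g_{t-}=\int_{[0,t)}e^{-\beta(t-r)}d(A^\epsilon-A)_r$. Fubini's theorem and optional projection give (i).

(ii) Suppose that $A$ is a maximizer. Apply (i) to $A+\epsilon1_E1_{[t,T]}$ with $E\in\cF_t$ to get $\Gamma\le\lambda$. Apply it to $(1-\epsilon)A$ to get the second condition.

Conversely, let $A^\epsilon$ be the mixture of $A$ with any $A^1\in\cA$. Then $Y^\epsilon-Y=-\log(1+\epsilon(p^1/p-1))$ is $O(\epsilon)$ in variation norm, so (i) applies. With Lemma~\ref{lem_conc} and the two conditions,
\[
\epsilon\left(\cL_\lambda(A^1)-\cL_\lambda(A)\right)\le\cL_\lambda(A^\epsilon)-\cL_\lambda(A)=\E\int(\Gamma-\lambda)\,dA^\epsilon+O(\epsilon^2)\le O(\epsilon^2).
\]
Divide by $\epsilon$ and let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem_mono}
Let $\lambda\in\Lambda$. If $\ell<\ell'$, then $\tau^\lambda(\ell)\le\tau^\lambda(\ell')$ a.s. The process $Z^\lambda$ is adapted and right-continuous, and $Z^\lambda\le Z^0$. For every $\ell\geq 0$, the time $\inf\{t:Z^\lambda_t>\ell\}$ attains $R^\lambda_0(\ell)$.
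\end{lemma}

\begin{proof}
First allow stopping only on a grid $0=t_0<\dots<t_n=T$ or at $\infty$. Write $k$ for the index $t_k$, and put $c_k=e^{-\beta t_k}$ and $\E_k=\E[\,\cdot\mid\cF_{t_k}]$. Let $\Psi_k(\ell)$ be the discrete Snell envelope minus $G_k=G^\lambda_{t_k}(\ell)$. Then
\[
\Psi_n=(-G_n)^+,\qquad \Psi_k=\left(\E_k[G_{k+1}]-G_k+\E_k[\Psi_{k+1}]\right)^+ .
\]
We claim that $e^{\ell c_k}\Psi_k(\ell)$ is nondecreasing in $\ell$. For $k=n$ it equals $c_n(\lambda_Te^{\ell c_n}-\bar S_T)^+$. For $k<n$, the quantity $e^{\ell c_k}(\E_k[G_{k+1}]-G_k)$ equals
\[
c_{k+1}e^{\ell(c_k-c_{k+1})}\E_k[\bar S_{k+1}]-c_k\bar S_k+e^{\ell c_k}\left(c_k\lambda_k-c_{k+1}\E_k[\lambda_{k+1}]\right).
\]
This is nondecreasing in $\ell$, because $c_k>c_{k+1}$ and $\lambda$ is a nonnegative supermartingale. So is $e^{\ell c_k}\Psi_{k+1}$, by the induction hypothesis and $\Psi_{k+1}\ge0$. The claim follows.

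Along dyadic grids, the discrete Snell envelopes increase to $R^\lambda(\ell)$ at dyadic times. To see this, round stopping times up and use right-continuity and uniform integrability. Hence $\exp(\ell e^{-\beta t})(R^\lambda_t(\ell)-G^\lambda_t(\ell))$ is at most the same expression at $\ell'$. This holds a.s.\ for dyadic $t$, and then for all $t$. Thus $\tau^\lambda(\ell)\le\tau^\lambda(\ell')$. Adaptedness and right-continuity of $Z^\lambda$ now follow from its definition.

The process $e^{-\beta t}\lambda_t$, set to $0$ at $\infty$, is a supermartingale. Therefore $R^\lambda-G^\lambda\ge R^0-G^0$, which gives $Z^\lambda\le Z^0$.

Finally, $\inf\{t:Z^\lambda_t>\ell\}$ is the decreasing limit of $\tau^\lambda(\ell')$ along rationals $\ell'\downarrow\ell$. It is optimal by right-continuity, uniform integrability, and the bound $|G^\lambda(\ell')-G^\lambda(\ell)|\le M|\ell'-\ell|$.
\end{proof}

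\begin{lemma}\label{lem_last}
Let $A\in\cA$ with $A_T=\theta$, and let $\lambda\in\Lambda$ with $\lambda\ge\Gamma$. For every stopping time $\tau\le T$ we have $\lambda_\tau\ge K_\tau$, with strict inequality a.s.\ on $\{A_\tau<\theta\}$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\theta)$ and write $t=T_\eta$. Since $T_{\eta'}=t$ for $\Theta_t\le\eta'\le\eta$, (\ref{shares}) gives $\Pi(\eta)=e^\eta K_t-\bar S_tp_t+C_T-C_t$. Since $Q_t\le\E[C_T-C_t\mid\cF_t]$,
\[
\E\left[e^\eta K_{T_\eta}-\Pi(\eta)\mid\cF_{T_\eta}\right]\le\Gamma_{T_\eta}\le\lambda_{T_\eta}.
\]
Differentiating $e^{-\eta}\Pi(\eta)$ gives
\[
C_T-C_\tau=\Pi(\Theta_\tau)=\int_0^{\Theta_\tau}e^{\Theta_\tau-\eta}\left(e^\eta K_{T_\eta}-\Pi(\eta)\right)d\eta .
\]
On $\{\eta<\Theta_\tau\}\in\cF_\tau$ we have $T_\eta>\tau$. The supermartingale property therefore yields $\E[C_T-C_\tau\mid\cF_\tau]\le(e^{\Theta_\tau}-1)\lambda_\tau$. It follows that
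\[
e^{\Theta_\tau}K_\tau=\Gamma_\tau+Q_\tau\le\lambda_\tau+\E[C_T-C_\tau\mid\cF_\tau]\le e^{\Theta_\tau}\lambda_\tau .
\]
On $\{\Theta_\tau>0\}$ the measure $dC$ charges $(\tau,T]$, where the discount factor in $Q_\tau$ is less than $1$. So the first inequality is strict there.
\end{proof}

We can now prove Theorem~\ref{th_main}.

\medskip\noindent\emph{Step 1: the multiplier.}
Let $A$ be the maximizer from Lemma~\ref{lem_conc}, and put $\lambda=\cS(\Gamma)$. Since $\lambda_T=\Gamma_T>0$, we have $\lambda\in\Lambda$. Apply Lemma~\ref{lem_foc}(i) to $(1-\epsilon)A+\epsilon\theta1_{[\tau,T]}$ and take the supremum over stopping times $\tau\le T$. This gives the first inequality in
\[
\theta\lambda_0\le\E\int\Gamma\,dA=\int_0^\theta\E[\Gamma_{T_\eta}]\,d\eta\le\E\int\lambda\,dA\le\theta\lambda_0 .
\]
So equality holds throughout. By Lemmas~\ref{lem_conc} and~\ref{lem_foc}(ii), $A$ is the unique maximizer of $\cL_\lambda$ in $\cA$. Also $v(\theta)=\theta\lambda_0+\cL_\lambda(A)$.

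Moreover, $T_\eta$ is an optimal stopping time for $\Gamma$ for almost every $\eta$. As $\eta\downarrow0$, it increases to the time $T_0$ at which the holdings are exhausted. By regularity $T_0$ is optimal, so $\lambda$ is a martingale up to $T_0$. On $[T_0,T]$ we have $\Gamma=K$. Therefore
\[
\lambda_t=\E[\lambda_{t\vee T_0}\mid\cF_t]=\E[\cS(K)_{t\vee T_0}\mid\cF_t]\le\cS(K)_t .
\]
Lemma~\ref{lem_last} gives the reverse inequality. Hence $\lambda=\cS(K)$.

\medskip\noindent\emph{Step 2: existence and the formulas.}
Let $n>\theta e^{\beta T}$, so that $Z_T<n$. By (\ref{lagr}), $\cL_\lambda(A)\le\int_0^nR^\lambda_0(\ell)\,d\ell$. By Lemma~\ref{lem_mono}, the strategy corresponding to $Z^\lambda\wedge n$ attains this bound. Uniqueness of the maximizer gives $Z^\lambda\wedge n=Z$ for all such $n$. Thus $Y^\lambda=Y$ and $\cL_\lambda(A)=\int_0^\infty R^\lambda_0(\ell)\,d\ell$. The identity $\lambda=\cS(K)$ is now (\ref{fixed}). Together with (\ref{weak}), this proves (ii) and (iii) for this solution.

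\medskip\noindent\emph{Step 3: uniqueness.}
Let $\lambda\in\Lambda$ be any solution of (\ref{fixed}), and define $Y$, $A$, and $K$ from $Z=Z^\lambda$. Taking $t=T$ shows that $\int_0^TY_r\,dr<\infty$ and $\lambda_T=K_T$. Also $\lambda\ge K$. We first show that $A_T=\theta$.

Let $\ell$ be rational with $\tau=\tau^\lambda(\ell)\le T$. Then $G^\lambda_\tau(\ell)=R^\lambda_\tau(\ell)\ge0$, so $\bar S_\tau\exp(-\ell e^{-\beta\tau})\ge\lambda_\tau\ge K_\tau$. In other words,
\[
\ell e^{-\beta\tau}+\beta\int_0^\tau Y_r\,dr\le\theta .
\]
Hence $Z_T\le\theta e^{\beta T}$ and $A\in\cA$. The left side equals $A_\tau-e^{-\beta\tau}(Z_\tau-\ell)$, which is at least $A_T-(Z_T-\ell)$. Letting $\ell\uparrow Z_T$ gives $A_T\le\theta$; this is trivial if $Z_T=0$.

For rational $\ell>Z_T$ we have $\tau^\lambda(\ell)=\infty$, so $G^\lambda_T(\ell)<0$. Letting $\ell\downarrow Z_T$ gives $\bar S_Tp_T\le\lambda_T=e^{A_T-\theta}\bar S_Tp_T$. Thus $A_T=\theta$.

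By Lemma~\ref{lem_mono}, $A$ attains equality in (\ref{lagr}). So it maximizes $\cL_\lambda$, and $\Gamma\le\lambda$ by Lemma~\ref{lem_foc}(ii). The process $K$ is regular, so $\lambda=\cS(K)$ is a martingale up to the first time $\tau$ at which $\lambda=K$. Lemma~\ref{lem_last} shows that $A_\tau=\theta$. Hence $\E\int\lambda\,dA=\theta\lambda_0$, and $J(A)$ equals the right side of (\ref{weak}). Thus $A$ is the unique optimal strategy, and $\lambda=\cS(K)$ is the solution from Step~1. \qed

\subsubsection{Proof of Theorem \ref{th_small}}

For $A\equiv\theta$ we have $\Gamma_t=\bar S_t\exp(-\theta e^{-\beta t})$, so (\ref{block}) says that $\cS(\Gamma)_0=\Gamma_0$. If $A$ is optimal, this holds by Step~1, since $T_0=0$. Conversely, if it holds, then $A$ maximizes $\cL_\lambda$ for $\lambda=\cS(\Gamma)$ by Lemma~\ref{lem_foc}(ii). The first inequality in (\ref{weak}) then shows that $A$ is optimal.

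Now consider the Brownian case with $\sigma>0$. Clearly (\ref{block}) implies $\hat V=V$. Suppose that $\hat V=V$. The static supremum is attained, by Remark~\ref{rem_static} and Lemma~\ref{lem_conc}. So $A^*$ and $T_0$ are deterministic. If $0<t<T_0$, Step~1 gives
\[
K_t\le\lambda^*_t=\E[K_{T_0}\mid\cF_t].
\]
The left side is a positive constant times $\bar S_t$. The right side is a constant times $\bar S_t^{\,c}$, where $c=e^{-\beta(T_0-t)}<1$. This is impossible because $\bar S_t$ is unbounded. Hence $T_0=0$, and (\ref{block}) holds.

Finally, $\bar S_t\exp(-\theta e^{-\beta t})=e^{U_t}$ with $U=U^{z-\theta}$. Every $U=U^x$ satisfies
\begin{equation}\label{ou}
\E[e^{U_{t+\delta}}\mid\cF_t]=\exp\left(e^{-\beta\delta}U_t+y(1-e^{-2\beta\delta})\right).
\end{equation}
If $U_0<2y$, then $\E[e^{U_\delta}]>e^{U_0}$ for small $\delta$. If $U_0=2y$, then $\E[e^{U_\delta}]=e^{U_0}-O(\delta^2)$. The event $\{2y-2\sqrt\delta<U_\delta<2y-\sqrt\delta\}$ then has probability bounded away from zero as $\delta\to0$. By (\ref{ou}), postponing the stop to $2\delta$ on this event gains at least a positive multiple of $\delta^{3/2}$. In both cases (\ref{block}) fails. \qed

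\subsubsection{Proof of Theorem \ref{th_large}}

Put $\chi(\rho)=-(1-\rho)\log(1-\rho)/\rho$ for $0<\rho<1$, and $\chi(\rho)=0$ for $\rho\ge1$. Then $(1-\rho)^+\le\chi(\rho)\le1$, and
\begin{equation}\label{hdiff}
h(p)-h(p-q)=q\left(-\log p-\chi(q/p)\right),\qquad 0<q\le p .
\end{equation}

\noindent\emph{The lower bound.}
Let $\tilde p$ be as in (\ref{ode}), with $\tilde p_{0-}=1-\varepsilon$, and put $\tilde\mu=-d\tilde p+\beta h(\tilde p)dt$. By (\ref{levels}) and Lemma~\ref{lem_mono}, $\tilde\mu\ge0$ and $\E\int\bar S\,d\tilde\mu=I(\varepsilon)$.

The right side of (\ref{ode}) is locally Lipschitz in $q>0$. For $0<q<1$ it lies between $-\beta(1+\log2)q$ and $-\beta q\log q$, by (\ref{hdiff}). So (\ref{ode}) has a unique solution on $[0,T]$, which is adapted and stays in $(0,1)$.

The process $p=\tilde p+q$ satisfies $p_{0-}=1$ and $-dp+\beta h(p)dt=\tilde\mu$. Hence the corresponding $A$ is nondecreasing and has expected proceeds $I(\varepsilon)$. With $\rho=q/p\le1$, (\ref{hdiff}) gives $\dot q=\beta q(Y-\chi(\rho))$. Therefore
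\begin{equation}\label{rho}
\rho_t=\varepsilon e^{A_t-k_t},\qquad k_t=\beta\int_0^t\chi(\rho_r)\,dr .
\end{equation}
It follows that $A_T\le\beta T-\log\varepsilon=\theta$. Thus $v(\theta)\ge I(\varepsilon)$.

\medskip\noindent\emph{The upper bounds.}
We reverse the construction. Let $A=A^*$, and for the moment let $\varepsilon\in(0,1)$ be arbitrary. Read (\ref{rho}) as an equation for $k$. The function $\chi$ is bounded and has a modulus of continuity of order $r\log(1/r)$. By Osgood's criterion there is a unique solution, which is adapted. Put
\[
q_t=\rho_tp_t=\varepsilon\exp\left(\beta\int_0^tY_r\,dr-k_t\right),\qquad \nu=\inf\{t:\rho_t\ge1\}.
\]
Let $\tilde p=p-q$ before $\nu$ and $\tilde p=0$ from $\nu$ on, with $\tilde p_{0-}=1-\varepsilon$. By (\ref{hdiff}), the associated measure $\tilde\mu$ equals $\mu$ on $[0,\nu)$. If $\nu\le T$, it has the atom $p_{\nu-}-q_\nu\ge0$ at $\nu$ and vanishes afterwards. So $-e^{\beta t}\log\tilde p_t$ is nondecreasing and starts from $\ell_\varepsilon$. By (\ref{levels}), $\E\int\bar S\,d\tilde\mu\le I(\varepsilon)$.

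The shortfall $C_T-\int\bar S\,d\tilde\mu$ is zero if $\nu=\infty$. If $\nu\le T$, put $\eta=\theta+\log\varepsilon-k_\nu$. Then $\Theta_\nu\le\eta\le\Theta_{\nu-}$ and $\bar S_\nu q_\nu=e^\eta K_\nu$, so the shortfall is
\[
\bar S_\nu(q_\nu-p_\nu)+C_T-C_\nu=\Pi(\eta).
\]
For $\varepsilon=e^{-\theta}$ we get $0\le\eta=-k_\nu\le0$. The shortfall vanishes, which proves (\ref{sandwich}).

For $\varepsilon=e^{\beta T-\theta}$ we have $\eta=\beta T-k_\nu\le\beta T$. Before $\nu$ we have $1-\chi(\rho_t)\le\varepsilon e^{A_t}$, and from $\nu$ on we have $1\le\varepsilon e^{A_t}$. Hence $\eta\le\beta T\varepsilon e^{A_{T-}}$. Since $\beta\int_0^TY_r\,dr\le A_{T-}$, the integrand in (\ref{shares}) is at most $\varepsilon Me^{A_{T-}}$ on $[0,\eta]$. Thus
\[
\Pi(\eta)\le\beta T\varepsilon^2Me^{2A_{T-}}.
\]
Lemma~\ref{lem_mono} gives $A_{T-}\le Z^{\lambda^*}_{T-}\le Z^0_{T-}$, and (\ref{second}) follows.

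\medskip\noindent\emph{The Brownian case.}
Here $G^0_t(\ell)=\exp(U^{z-\ell}_t-\beta t)$, so $R^0_0(\ell)=u(z-\ell)$. If $t<T$ and $U^{z-\ell}_t<2y-1$, then (\ref{ou}) with small $\delta$ gives $R^0_t(\ell)>G^0_t(\ell)$. By using rational $\delta$ and right-continuity, this holds a.s.\ for all such $t$. Hence $\tau^0(\ell)=t<T$ implies $\ell e^{-\beta t}\le\log\bar S_t+1$, and so
\[
Z^0_{T-}\le e^{\beta T}(1+\log M)^+ .
\]
Since $M$ has moments of all orders, the expectation in (\ref{second}) is finite. Finally, $R^0_0$ is Lipschitz in $\ell$, so $I(\varepsilon)=I(0)-u(z)\varepsilon+O(\varepsilon^2)$. This gives (\ref{american}). \qed

\subsubsection{Proof of Theorem \ref{th_vol}}

In this proof $X=\log\bar S-Y$ is the log-price minus $F$, and $m=\sigma^2/(2\beta)$ with $\sigma\le1$. For random variables, $O(\sigma^j)$ denotes a bound in every $L^k$ with $k<\infty$, uniformly in time.

Let $A_T=\theta$. It\^o's formula and the dynamics give
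\[
J(A)=e^z-\E[e^{X_T}]+\beta\,\E\int_0^T(m-X_t)e^{X_t}dt
\]
and
\begin{equation}\label{budget}
X_T+\beta\int_0^TX_t\,dt=z-\theta+\sigma B_T .
\end{equation}
Hence, for any positive square-integrable martingale $\lambda$,
\begin{equation}\label{ident}
\begin{split}
J(A)={}&e^z-\E[\lambda_T(z-\theta+\sigma B_T)]+\E[\lambda_TX_T-e^{X_T}]\\
&+\beta\,\E\int_0^T\left((m-X_t)e^{X_t}+\lambda_tX_t\right)dt .
\end{split}
\end{equation}

Let $\psi:[0,\infty)\to[-1,\infty)$ be the inverse of $x\mapsto(1+x)e^x$. Since $\psi'=e^{-\psi}/(2+\psi)$, all its derivatives are bounded. For $l>0$, the function $(m-x)e^x+lx$ has its global maximum at $x=m+\psi(le^{-m})$. Call the maximum $\Phi(l,m)$. Put $\lambda_0=(1+x_*)e^{x_*}$, so that $\log\lambda_0=z-\theta-\beta Tx_*$. At $(l,m)=(\lambda_0,0)$ we have
\[
\Phi=x_*^2e^{x_*},\qquad \partial_m\Phi=e^{x_*},\qquad \partial_l^2\Phi=\psi'(\lambda_0)=\gamma/\lambda_0 .
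\]

\noindent\emph{The adaptive upper bound.}
Put
\[
a_t=\frac1{1+\beta\gamma(T-t)},\quad L_t=\int_0^ta_r\,dB_r,\quad
\lambda_t=\lambda_0\exp\left(\sigma L_t-\frac{\sigma^2}2\int_0^ta_r^2\,dr\right).
\]
Maximizing pointwise in (\ref{ident}) gives $v(\theta)\le\bar v$, where
\[
\bar v=e^z+\E\left[\lambda_T(\log\lambda_T-1-z+\theta-\sigma B_T)\right]+\beta\int_0^T\E[\Phi(\lambda_t,m)]\,dt .
\]
We have $\E[\lambda_T\log(\lambda_T/\lambda_0)]=\frac12\lambda_0\sigma^2\int_0^Ta_t^2\,dt$ and $\E[\lambda_TB_T]=\lambda_0\sigma\int_0^Ta_t\,dt$. The third and fourth central moments of $\lambda_t$ are $O(\sigma^4)$. Taylor's formula therefore gives
\[
\E[\Phi(\lambda_t,m)]=x_*^2e^{x_*}+me^{x_*}+\frac{\gamma\lambda_0\sigma^2}2\int_0^ta_r^2\,dr+O(\sigma^4).
\]
Collecting terms, we obtain
\[
\bar v=v_0+\sigma^2\left(\frac{Te^{x_*}}2+\lambda_0\int_0^T\Bigl(\frac{a_t^2}2\bigl(1+\beta\gamma(T-t)\bigr)-a_t\Bigr)dt\right)+O(\sigma^4).
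\]
The last integrand is $-a_t/2$, so $\bar v$ equals the right side of (\ref{exp_ad}).

\medskip\noindent\emph{The adaptive lower bound.}
We sell just enough to keep $X$ below $b_t=x_*+\sigma\gamma L_t$. That is, put
\[
\hat Z_t=\sup_{r\le t}e^{\beta r}(\log\bar S_r-b_r),
\]
which is positive because $z>x_*$. Let $\hat A$ and $\hat X$ be the corresponding processes. Then
\[
0\le b_t-\hat X_t=e^{-\beta t}\sup_{t'\le t}\int_{t'}^te^{\beta r}\left(\beta b_r\,dr-\sigma(1-\gamma a_r)\,dB_r\right).
\]
Outside an event of probability $O(e^{-c/\sigma^2})$, with $c>0$, we have $\sup b\le x_*/2<0$. Then the supremum is at most
\[
\sup_{t'\le t}\left(-\sigma\int_{t'}^te^{\beta r}(1-\gamma a_r)\,dB_r-\frac{\beta|x_*|}2(t-t')\right).
\]
The integrand is deterministic and bounded, so we may reverse time and apply the exponential martingale inequality. It shows that this variable exceeds $\sigma^2x$ with probability at most $e^{-c'x}$, for some $c'>0$. The exceptional event is negligible by H\"older's inequality. Hence $\hat X_t=b_t+O(\sigma^2)$.

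It follows that
\[
\hat A_T=z-\hat X_T-\beta\int_0^T\hat X_t\,dt+\sigma B_T=\theta+\log(1+x_*)+O(\sigma).
\]
So $P(\hat A_T>\theta)=O(\sigma^k)$ for every $k$. Use the strategy $A=\hat A\wedge\theta$ on $[0,T)$, with $A_T=\theta$. It satisfies $X_t=b_t+O(\sigma^2)$ for $t<T$. By (\ref{budget}) and the identity $1-\beta\gamma(T-t)a_t=a_t$, it also satisfies
\[
X_T=\log\lambda_0+\sigma L_T+O(\sigma^2).
\]
The pointwise maximizers in (\ref{ident}), namely $m+\psi(\lambda_te^{-m})$ and $\log\lambda_T$, have these same expansions. The second derivatives of the maximized functions are bounded by a constant times $1+e^{2x}$. The exponentials of $X_t$ and of the maximizers are $O(1)$. By Taylor's formula at the maximizers and H\"older's inequality, $\bar v-J(A)=O(\sigma^4)$. This proves (\ref{exp_ad}).

\medskip\noindent\emph{The static value.}
For deterministic $A$, the variable $X_t$ is Gaussian with variance $2s_t$, where $s_t=y(1-e^{-2\beta t})$. Put $x_t=\E[X_t]+s_t$ and take $\lambda\equiv\lambda_0$ in (\ref{ident}). The running and terminal terms have expectations
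\[
(m-s_t-x_t)e^{x_t}+\lambda_0(x_t-s_t)\qquad\text{and}\qquad\lambda_0(x_T-s_T)-e^{x_T}.
\]
Maximizing over $x_t$ and $x_T$ gives
\[
v^{\rm st}(\theta)\le v_0+\beta\int_0^T\left((m-s_t)e^{x_*}-\lambda_0s_t\right)dt-\lambda_0s_T+O(\sigma^4),
\]
which is the right side of (\ref{exp_st}).

Now take the initial block $z-x_*$, the constant rate $\beta|x_*|$, and the terminal block $-\log(1+x_*)$. The total sold is $\theta$. This strategy has $\E[X_t]=x_*$ for $t<T$ and $\E[X_T]=\log\lambda_0$. Its values $x_t$ are within $O(\sigma^2)$ of the maximizers, so it attains the bound up to $O(\sigma^4)$. This proves (\ref{exp_st}). The formula for $\hat V-V$ follows by subtraction and Proposition~\ref{prop_rates}. \qed

\end{document}
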